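# NEAREST POINTS IN LINES AND INNER PRODUCTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Two theorems of Phelps [12, Theorems 4.3 and 5.2] identify inner product spaces by their nearest points. Let $E$ be a real normed linear space of dimension at least three. The first says that $E$ is an inner product space exactly when, for every convex $S$ and $z\in S$, the points having $z$ as a nearest point in $S$ form a convex set. The second says that this happens exactly when no nearest-point map onto a closed convex set increases distances. In dimension two the first condition amounts to strict convexity, and the second to strict convexity together with symmetry of Birkhoff's orthogonality [2]. We give one short proof of all these statements.

Phelps obtains the hard implications from Kakutani's theorem on projections of norm one [10] and from the related theorem of Day [4] and James [8] on symmetric orthogonality. Behind these lies Blaschke's characterization of the ellipsoid by its shadow boundaries. Its standard proofs use either homothetic parallel sections followed by an identification of the ellipsoid [3, Anhang VII; 6, §12], or the fundamental theorem of projective geometry (see [7, §5]). The Jordan–von Neumann theorem [9] then carries the result from three dimensions to all higher ones.

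None of these results is used here. We write down the inner product at the outset: for a unit vector $v$, it is the coefficient of the point nearest to $x$ in the line spanned by $v$. Either of Phelps' conditions makes this coefficient linear in $x$, so only its symmetry needs proof. That takes two short lemmas, 3.3 and 3.4. They work directly in $E$, need no smoothness, and use only the Hahn–Banach theorem and elementary facts about convex functions of one variable.

The idea of Lemma 3.3 is the classical one that sections with parallel tangents are homothetic. (Koldobsky [11] also recovers a norm from its orthogonality by differentiation.) The conclusion of that lemma is itself a known criterion for an inner product [1], and identity (3) below is Ficken's criterion [5]. We invoke neither criterion, since linearity of the nearest-point coefficient lets us finish in one line from (3). The simplification lies in this ending and in the one-sided form of the homothety argument. Section 3 contains both, and Sections 4 and 5 deduce Phelps' theorems.

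**2. Definitions and remarks.** The space $E$ is real, normed and of dimension at least two. It need not be complete. It is *strictly convex* if its unit sphere contains no nondegenerate segment. For $z\in S\subseteq E$ put
$$S_z=\{x:\|x-z\|\le\|x-s\|\text{ for all }s\in S\}.$$
A *nearest-point map* for $S$ is any $f:E\to S$ with $x\in S_{f(x)}$ for all $x$.

We write $x\perp v$ if $\|x\|\le\|x+tv\|$ for all real $t$. This relation is preserved when either vector is multiplied by a scalar, and $v\perp v$ only for $v=0$. The point $av$ is nearest to $x$ in the line $\mathbb Rv$ exactly when $x-av\perp v$. Orthogonality is *symmetric* if $x\perp v$ implies $v\perp x$. We consider three properties of $E$.

- **C.** $S_z$ is convex whenever $S$ is convex and $z\in S$.
- **P.** Every nearest-point map $f$ for a closed convex set satisfies $\|f(x)-f(y)\|\le\|x-y\|$ for all $x,y$.
- **A.** If $x\perp v$ and $y\perp v$, then $x+y\perp v$.

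In an inner product space $\perp$ is ordinary orthogonality, so it is symmetric and A holds. Two standard remarks will be needed.

(i) *If $x\ne0$ and $x\perp v$, there is a subspace $H$ containing $v$ such that $E=\mathbb Rx\oplus H$ and $x\perp k$ for all $k\in H$.* Indeed $\|ax+bv\|\ge|a|\,\|x\|$, so $ax+bv\mapsto a\|x\|$ is a well defined functional of norm one on the span of $x$ and $v$. By the Hahn–Banach theorem it has an extension of norm one to $E$. Let $H$ be the kernel of the extension. The case $v=0$ is allowed.

(ii) For $v\neq0$ the function $t\mapsto\|x-tv\|$ is convex and tends to infinity with $|t|$, so it has a minimum. *Its minimum point is unique for all $x$ and $v\neq 0$ if and only if $E$ is strictly convex.* For two minimum points give a segment on a sphere, and conversely a convex function which is constant on an interval is minimal there. When the minimum point is unique, the function decreases strictly before it and increases strictly after it.

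If $E$ is strictly convex we may therefore define $\langle x,0\rangle=0$ and, for $v\ne0$,
$$\langle x,v\rangle=a\|v\|^2,\qquad\text{where } av \text{ is the point of } \mathbb Rv \text{ nearest to } x.$$
Directly from the definition,
$$\langle\lambda x,\mu v\rangle=\lambda\mu\langle x,v\rangle,\qquad \langle v,v\rangle=\|v\|^2.\tag{1}$$

**3. Additivity, reflections and inner products.** We first record what A says about nearest points in lines.

**Lemma 3.1.** *If $E$ has the property* A, *then $E$ is strictly convex and $\langle x,v\rangle$ is linear in $x$. Every strictly convex space of dimension two has the property* A.

**Proof.** Assume A and let $v\ne0$. If $x-av\perp v$ and $x-bv\perp v$, subtraction gives $(a-b)v\perp v$, so $a=b$. By (ii), $E$ is strictly convex. If $x-av\perp v$ and $y-bv\perp v$, addition gives $x+y-(a+b)v\perp v$. Together with (1) this proves linearity.

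Now let $E$ be a strictly convex plane and $v\ne0$. The set $\{x:x\perp v\}$ is a union of lines through $0$, none of them $\mathbb Rv$. By (ii) it meets each translate of $\mathbb Rv$ exactly once. Hence it is a single line, and A holds. ∎

The next theorem is due to James [8, Theorem 2]. It carries the whole difficulty of Phelps' results.

**Theorem 3.2.** *If $\dim E\ge3$ and $E$ has the property* A, *then $\langle\cdot,\cdot\rangle$ is an inner product which induces the norm of $E$.*

By (1) and Lemma 3.1 only symmetry remains, and the following two lemmas supply it.

**Lemma 3.3.** *Under the hypotheses of Theorem 3.2, $x\perp v$ implies $\|x+v\|=\|x-v\|$.*

**Proof.** We may assume that both vectors are nonzero and, after scaling both, that $\|v\|=1$. Take $H$ as in (i). Since $\dim H\ge2$, there is a $w\in H$ independent of $v$. The curve
$$h(t)=\frac{w+tv}{\|w+tv\|}$$
lies on the unit sphere of $H$ and tends to $\pm v$ as $t\to\pm\infty$. Its denominator is positive and convex, so $h$ is continuous and has everywhere a right derivative, lying in the span of $v$ and $w$. We show that $g(t)=\|x+h(t)\|$ is nondecreasing.

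Fix $t$ and let $k$ be the right derivative of $h$ there, so that $h(t+s)=h(t)+sk+o(s)$ as $s\downarrow0$. Then $\|h(t)+sk\|=1+o(s)$. A convex function is minimal at a point where its right derivative vanishes, so $h(t)\perp k$. Also $x\perp k$, because $k\in H$. By A we have $x+h(t)\perp k$, whence
$$g(t+s)=\|x+h(t)+sk\|+o(s)\ge g(t)+o(s).\tag{2}$$

For $\varepsilon>0$, (2) shows that the continuous function $g(t)+\varepsilon t$ can attain its maximum over an interval $[a,b]$ only at $b$. Letting $\varepsilon\to0$ gives $g(a)\le g(b)$. Letting $a\to-\infty$ and $b\to\infty$ gives $\|x-v\|\le\|x+v\|$. The same holds with $-v$ in place of $v$. ∎

**Lemma 3.4.** *Under the hypotheses of Theorem 3.2, $\langle u,v\rangle=\langle v,u\rangle$ for all $u$ and $v$.*

**Proof.** By (1) we may take $u$ and $v$ to be distinct unit vectors. Write $u+v=x+a(u-v)$ with $x\perp u-v$. The function $t\mapsto\|x+t(u-v)\|$ is even by Lemma 3.3, and strictly increasing for $t\ge0$ by (ii). Its values at $a+1$ and $a-1$ are $\|2u\|$ and $\|2v\|$, which are equal. Hence $|a+1|=|a-1|$, so $a=0$ and $u+v\perp u-v$.

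Lemma 3.3, applied to $\frac{1-t}2(u+v)$ and $\frac{1+t}2(u-v)$, now yields
$$\|u-tv\|=\|v-tu\|\qquad\text{for all real }t.\tag{3}$$
The left side is least only at $t=\langle u,v\rangle$, and the right side only at $t=\langle v,u\rangle$. These numbers are therefore equal. ∎

**4. Convexity of the sets $S_z$.** We can now prove the first of Phelps' theorems.

**Theorem 4.1.** *A real normed linear space of dimension at least three [resp. two] has the property* C *if and only if it is an inner product space [resp. strictly convex].*

By Section 3 this is true with A in place of C. It remains to show that the two properties are equivalent, and for this we extend the usual Euclidean description of $S_z$.

**Lemma 4.2.** *If $E$ is strictly convex, $S$ is convex and $z\in S$, then*
$$S_z=\{x:\langle x-z,s-z\rangle\le0\text{ for all }s\in S\}.$$

**Proof.** The set $S$ is the union of the segments joining $z$ to its points. Thus $x\in S_z$ exactly when, for each $s\ne z$ in $S$, the function $t\mapsto\|x-z-t(s-z)\|$ takes its least value over $[0,1]$ at $0$. By (ii) this says that its minimum point over $\mathbb R$, which is $\langle x-z,s-z\rangle/\|s-z\|^2$, is at most $0$. ∎

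**Lemma 4.3.** *The properties* C *and* A *are equivalent.*

**Proof.** Under C the set $(\mathbb Rv)_0=\{x:x\perp v\}$ is convex. Being closed under scalar multiplication, it is closed under addition. Under A, Lemmas 3.1 and 4.2 describe $S_z$ by linear inequalities in $x-z$, so it is a convex cone with vertex $z$. ∎

**5. Nearest-point maps.** The second theorem reduces to the property A in the same way.

**Theorem 5.1.** *A real normed linear space of dimension at least three [resp. two] has the property* P *if and only if it is an inner product space [resp. strictly convex with symmetric orthogonality].*

In view of Section 3, it suffices to show that P is equivalent to A together with symmetry of orthogonality. The two lemmas below do this. The argument for symmetry in the first is that of [12, Lemma 5.4], and the second is the strip argument of [12, Lemma 5.5] in algebraic form.

**Lemma 5.2.** *The property* P *implies* A *and symmetry of orthogonality.*

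**Proof.** Let $v\ne0$. The line $\mathbb Rv$ is closed and convex, and by (ii) it has a nearest-point map $f$. If some point had two nearest points in this line, we could change $f$ at that point alone and obtain another nearest-point map. The two maps could not both be continuous, contrary to P. So nearest points in $\mathbb Rv$ are unique.

If $x\perp v$, then $f(tx)=0$ for all $t$, and therefore
$$\|v\|=\|f(v)-f(tx)\|\le\|v-tx\|.$$
Thus $v\perp x$, and orthogonality is symmetric.

By (i) we can write $E=\mathbb Rv\oplus H$ with $v\perp k$ for all $k\in H$. Symmetry gives $k\perp v$, so $f(av+k)=av$. Hence $\{x:x\perp v\}=f^{-1}(0)=H$, and A holds. ∎

**Lemma 5.3.** *If* A *holds and orthogonality is symmetric, then* P *holds.*

**Proof.** Let $f$ be a nearest-point map for a convex set, and suppose $w=f(x)-f(y)\ne0$. By (1) and Lemmas 3.1 and 4.2,
$$\langle x-f(x),w\rangle\ge0\ge\langle y-f(y),w\rangle .$$
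Subtracting gives $\langle x-y,w\rangle\ge\|w\|^2$. This means that $x-y=aw+k$ with $a\ge1$ and $k\perp w$. By symmetry $w\perp k$, so
$$\|x-y\|\ge a\|w\|\ge\|f(x)-f(y)\|.\qquad∎$$

In deriving A from C or P we used no convex sets other than lines through the origin. Both theorems therefore remain true when C and P are required only of such lines.
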